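# On the PPAD-Hardness of Price-Capped Blockchain Markets with Two Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng et al. modeled a cyber-insured blockchain service as a Stackelberg game among one provider, one insurer and users with positive social externalities. They gave conditions under which iterative best response reaches a unique equilibrium, and expected markets with several providers to be intractable. We study the extension in which each provider serves its own users in a common social network. With two providers and the original default price cap of 1, finding an approximate equilibrium is PPAD-hard. This holds although profits are concave, the network is unweighted, undirected and of bounded degree, and the externality level $\alpha$ is an arbitrarily small constant. Given the recently announced PCP theorem for PPAD, hardness persists at a regret of order $\alpha^2$ per user, and two rounds of best response attain that order. On weighted directed networks of arbitrarily small spectral norm, hardness holds for every rational cap in $(1/2,3/2]$. We also construct markets with exponentially many equilibria and markets in which best response does not converge.

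## 1 Introduction

The operator of a proof-of-work service can respond to double spending by buying computing power or by buying insurance. Feng et al. [1] placed both decisions in one market. A provider chooses its share of the computing power and a price for each user, subject to a regulatory cap. An insurer sets the premium. The users then decide whether to subscribe, and influence each other through a social network. The existence, uniqueness and convergence theorems of [1] require the externality to be weak enough and the attacker's computing resource to be large enough.

Feng et al. remark that a market with several providers and insurers is probably intractable, but do not formulate one. We take the extension that keeps their user-level game: each user is a potential customer of one provider, and influence may cross between customer bases. One might expect this market to be easy when the externality is weak, because the providers then barely interact. We show that it is hard. Our contributions are as follows.

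1. With two providers and cap 1, approximating an equilibrium to inverse-linear accuracy is PPAD-hard on simple graphs of degree at most 15, for every sufficiently small fixed externality level $\alpha$. Given the PCP theorem for PPAD, it remains hard at regret $\Omega(\alpha^2)$ per user (Theorem 3).
2. The order $\alpha^2$ is tight on these markets, since two rounds of best response attain it (Theorem 7). Raising the cap from $1$ to $1+15\alpha$ makes them solvable in polynomial time to any accuracy (Theorem 5).
3. On weighted directed networks, hardness holds for every rational cap in $(1/2,3/2]$ and every positive bound on the spectral norm (Theorem 4).
4. Without any complexity assumption, a two-provider market with $n$ users can have $2^{n/64}$ equilibria, and best response can fail to converge with 64 users (Theorems 2 and 6).

All these markets can be chosen to satisfy the numerical conditions of [1] by any fixed margin. Tightening those conditions therefore cannot extend the uniqueness and convergence results to two providers.

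The mechanism is the following. A user who pays the cap and subscribes with probability one yields no more revenue when its neighbors' demand rises. A provider therefore discounts a neighbor only until this user is saturated. If the rival's demand drops, the provider makes up the difference one for one, however small $\alpha$ is. Weak externalities narrow the range of this reaction but do not reduce its slope.

Section 2 reviews earlier work and Section 3 defines the market. Section 4 analyzes its equilibria, Section 5 evaluates iterative best response, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Works

The demand model of [1] comes from Bloch and Quérou [2]. Candogan et al. [3] solved a related monopoly problem and proved NP-hardness when only two given prices may be used. Chen, Zenou and Zhou [4] treated competing sellers with linear demand. Li and Zhou [5] studied price regulation, including ceilings, for a network monopolist whose demand does not saturate. Chen, Jiang and Jasin [6] analyzed decentralized pricing with smooth, diagonally dominant demand.

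The closest hardness result for our demand system is due to Chen et al. [7]. They showed that the users' equilibrium is PPAD-hard to approximate when influences may be negative, and is computable in polynomial time when they are nonnegative. Our influences are nonnegative, and the hardness arises among the sellers. Hajiaghayi and Shin [8] proved PPAD-completeness for mixed equilibria of Bertrand networks, where the number of sellers grows. Related results concern network Cournot competition [9] and exchange markets with social influence [10]. We know of no earlier hardness result for pure price equilibria of two sellers with concave profits and arbitrarily weak positive externalities.

We reduce from the Pure-Circuit problem of Deligkas et al. [11], [12]. Simulating gates by truncated sums is a standard technique. In particular, the response $(1-\sum_j\xi_j)^+$ used below also drives the public goods games of Papadimitriou and Peng [13]. Our contribution is to obtain it, together with its complement, from a price cap.

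## 3 System Description and Game Formulation

### 3.1 Preliminaries

Write $t^+=\max\{t,0\}$, and let $[t]_a^b$ be the projection of $t$ onto $[a,b]$. Inequalities, minima and absolute values of vectors are componentwise.

A *Pure-Circuit* instance has nodes with values in $\{0,1,\bot\}$ and two kinds of gates.

- A NAND gate has two inputs and one output. The output must be 0 if both inputs are 1, and must be 1 if some input is 0.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Each node is the output of exactly one gate and the input of exactly one gate.

**Fact 1** ([11]; stated in this form in [12, Theorem 2.1]). *Finding an assignment that satisfies all gates is PPAD-hard.*

**Fact 2** (PCP theorem for PPAD). *For some constant $\delta>0$, finding an assignment that satisfies all but a $\delta$ fraction of the gates is PPAD-hard.*

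The generalized-circuit form of Fact 2 was conjectured by Babichenko, Papadimitriou and Rubinstein and is proved in the preprint [14]. It is equivalent to the form above by [12, Theorem 2.2]. Only parts (b) of Theorems 3 and 4 depend on Fact 2.

### 3.2 System Model

The $n$ users are partitioned into nonempty sets $\mathcal N_1,\dots,\mathcal N_K$ of sizes $n_k$. Provider $k$ chooses an investment ratio $h_k\in[1/2,1)$ for its blockchain and prices $p_i\in[0,p^{\rm u}]$ for $i\in\mathcal N_k$. The externality matrix $W=\alpha G$ is nonnegative with zero diagonal, and $W_{ij}$ is the influence of $j$ on $i$.

As in [1], intrinsic values are independent and uniform on $[0,1]$. The subscription probabilities therefore satisfy

$$x=[v+Wx]_0^1,\qquad v_i=1+h_k-p_i\quad(i\in\mathcal N_k).\tag{1}$$

The profit of provider $k$ is

$$\Pi_k=\sum_{i\in\mathcal N_k}p_ix_i+\phi_k(h_k)-\Lambda_k(\gamma_k),\qquad \phi_k(h)=r_kh-\frac{a_kh}{1-h}.\tag{2}$$

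Here $a_k$ is the attacker's computing resource and $r_k\ge0$ is the total mining reward. The premium $\Lambda_k(\gamma_k)$ is that of [1]. It depends only on a coefficient $\gamma_k\in[1,\gamma^{\rm u}]$ chosen by the provider's insurer. An insurer receives the payoff of [1] from each of its contracts. We have closed the intervals of [1] at $p_i=0$ and $\gamma_k=1$.

**Assumption 1.** $\|W\|_2\le1/4$, $p^{\rm u}\le3/2$, and $a_k\ge n_k$ for all $k$.

Every market in this paper satisfies Assumption 1. It gives $v\ge0$, so the truncation at zero in (1) is inactive. It also gives $\phi_k''\le-16a_k\le-16n_k$. We write $w$ for the largest row or column sum of $W$, so that $\|W\|_2\le w$. In computational statements all data are rational.

### 3.3 Stackelberg Game Formulation

The providers and insurers move first and simultaneously, and the users respond according to (1). The premium in (2) does not depend on any provider's strategy, and the insurers' payoffs are continuous. Hence the Stackelberg equilibria (SEs) are exactly the pure Nash equilibria among the providers, completed by best responses of the insurers. The number of insurers is immaterial, and we omit the premium from now on.

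The *regret* $\mathrm{Reg}_k$ is the largest gain available to provider $k$ from changing its own prices and investment. A provider profile is an *$\epsilon$-SE* if $\mathrm{Reg}_k\le\epsilon n_k$ for all $k$. Thus $\epsilon$ is an additive error per user.

Let $\mathcal M(\alpha,A)$ be the class of markets in which:

- $K=2$ and $p^{\rm u}=1$, the default cap in [1];
- $a_1=a_2\ge An$;
- $W=\alpha G$, where $G$ is the adjacency matrix of a simple undirected graph of maximum degree at most 15.

The conditions used in [1] are

$$\|W\|_2<1,\qquad a>\tfrac18\mathbf 1^\top(I-W)^{-1}\mathbf 1,\qquad a>\frac{9(\beta+1)^2(\gamma^{\rm u})^{\beta+1}}{128\beta},$$

where $\beta$ is a parameter of the insurer. Under Assumption 1 the second threshold is at most $n/6$, and the third is a constant. So all three conditions hold once $a_k\ge An$ with $A$ large.

Below, $\alpha_0$ and $\epsilon_0$ are sufficiently small positive absolute constants.

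## 4 Game Equilibrium Analysis

### 4.1 Equilibrium Analysis for the User-Level Subgame

Let $M=(I-W)^{-1}=\sum_{t\ge0}W^t$. For a set $S$ of users, let $x^S$ solve $x_i=1$ on $S$ and $x_i=v_i+(Wx)_i$ on the complement $\bar S$. The vector $x^S$ is affine in $v$.

**Lemma 1.** *Equation (1) has a unique solution $x(v)$. It is nondecreasing in $v$, is computable in polynomial time, and satisfies*

$$|x(v)-x(v')|\le M|v-v'|.\tag{3}$$

*Moreover, $x(v)\le x^S$ for all $S$, with equality for $S=\{i:x_i(v)=1\}$.*

*Proof.* The map $x\mapsto\min\{\mathbf 1,v+Wx\}$ is a Euclidean contraction and is monotone in $x$ and $v$. This gives uniqueness and monotonicity. It also shows that $x(v)$ is the greatest solution of the linear inequalities $x\le\mathbf 1$, $x\le v+Wx$, so linear programming finds it.

Inequality (3) follows from $|x-x'|\le|v-v'|+W|x-x'|$. For the last claim, multiply $(I-W_{\bar S\bar S})x_{\bar S}\le v_{\bar S}+W_{\bar SS}\mathbf 1$ by the nonnegative matrix $(I-W_{\bar S\bar S})^{-1}$. For the stated $S$, that inequality is an equality. ∎

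### 4.2 Equilibrium Analysis for the Leader-Level Subgame

The first theorem is routine. It shows that our lower bounds come neither from nonexistence nor from hard individual optimization.

**Theorem 1.** *Under Assumption 1, each $\Pi_k$ is concave in the strategy of provider $k$, and an SE exists. A best response can be computed within additive error $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* By Lemma 1, $\Pi_k$ is the minimum over $S$ of $\sum_{i\in\mathcal N_k}p_ix_i^S+\phi_k(h_k)$. Fix $S$. Consider a direction that changes $h_k$ by $t$ and the prices on $\mathcal N_k\setminus S$ by $d$. The prices on $S$ enter linearly.

The second-order part of the revenue is $d^\top C(t\mathbf 1-d)$, where $C$ is a principal submatrix of $(I-W_{\bar S\bar S})^{-1}$. Since $\|C-I\|_2\le1/3$, this is at most

$$-\tfrac23\|d\|^2+\tfrac43\sqrt{n_k}\,|t|\,\|d\|\le\tfrac23n_kt^2.$$

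The second-order part of $\phi_k$ is at most $-8n_kt^2$. Hence every piece is concave, and so is their minimum.

By (3), changing $h_k$ by $t$ changes provider $k$'s revenue by at most $2n_k|t|$. All best responses therefore satisfy $1-h_k\ge\min\{1/2,\,a_k/(r_k+2n_k)\}$. Kakutani's theorem on the resulting polytopes gives an SE.

On these polytopes, $\Pi_k$ has a Lipschitz constant of polynomial bit length. Its value and a supergradient are computable by Lemma 1, so the ellipsoid method [15] applies. ∎

Uniqueness, in contrast, does not extend to two providers.

**Theorem 2.** *For every $\alpha\in(0,\alpha_0]$, $A\ge1$ and positive multiple $n$ of 64, some market in $\mathcal M(\alpha,A)$ with $n$ users has at least $2^{n/64}$ SEs.*

*Proof.* See Appendix B. ∎

### 4.3 Equilibrium Searching for the Leader-Level Subgame

The following is our main result.

**Theorem 3.** *Fix rationals $\alpha\in(0,\alpha_0]$ and $A\ge1$. On $\mathcal M(\alpha,A)$:*

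*(a) finding an $(\epsilon_0\alpha^2/n)$-SE is PPAD-hard;*

*(b) given Fact 2, finding an $\epsilon_0\alpha^2$-SE is PPAD-hard.*

*Proof.* See Appendices A and B. ∎

If $p^{\rm u}\le1/2$, every user always subscribes and the providers do not interact. Every larger rational cap allowed by Assumption 1 is hard on weighted directed networks.

**Theorem 4.** *Fix rationals $p^{\rm u}\in(1/2,3/2]$, $\lambda\in(0,1/4]$ and $A\ge1$. There is a constant $\epsilon_1>0$ such that, on two-provider markets with this cap, $a_1=a_2\ge An$, and a nonnegative, possibly asymmetric $W$ with $\|W\|_2\le\lambda$:*

*(a) finding an $(\epsilon_1/n)$-SE is PPAD-hard;*

*(b) given Fact 2, finding an $\epsilon_1$-SE is PPAD-hard.*

*Proof.* See Appendix C. ∎

The hardness disappears when the cap leaves room to charge each user for all the influence it receives.

**Theorem 5.** *Suppose that Assumption 1 holds, $w\le1/4$ and $p^{\rm u}\ge1+w$. For any number of providers, an $\epsilon$-SE can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

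*Proof.* See Appendix D. ∎

## 5 Performance Evaluation

We evaluate iterative best response, Algorithm 1 of [1], by worst-case analysis. In each round, every provider plays a best response to the profile of the previous round.

### 5.1 Failure of Convergence

**Theorem 6.** *For every $\alpha\in(0,\alpha_0]$ and $A\ge1$, there is a market in $\mathcal M(\alpha,A)$ with 64 users in which iterative best response fails to converge from a nonempty open set of initial profiles, however ties are broken.*

*Proof.* See Appendix B. ∎

### 5.2 The Impact of Social Externality

Although the iterates need not converge, their regret quickly becomes quadratic in the externality.

**Theorem 7.** *Suppose that Assumption 1 holds, $0<w\le1/4$ and $p^{\rm u}\ge1$. For any number of providers and any initial profile, every iterate from the second round on is a $40w^2$-SE. A $41w^2$-SE can be computed in polynomial time.*

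*Proof.* See Appendix E. ∎

On $\mathcal M(\alpha,A)$ we have $w\le15\alpha$, so two rounds give regret $O(\alpha^2)$ per user. Given Fact 2, no polynomial-time algorithm improves this guarantee by more than an absolute constant factor, for any fixed rational $\alpha\le\alpha_0$, unless every problem in PPAD is solvable in polynomial time.

## 6 Conclusion

We have extended the market of [1] to providers with separate customers in a common network. Existence survives under Assumption 1. Under a price cap, a second provider is enough to destroy uniqueness and convergence and to make equilibrium search PPAD-hard, however weak the externality. At cap 1 on graphs of degree at most 15, and given Fact 2, the threshold between polynomial time and PPAD-hardness lies at regret $\Theta(\alpha^2)$ per user. We have not determined the constant in this threshold, nor treated users who choose among substitutable services.

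## Appendix A: Cell Circuits

A *cell circuit* is a finite set of cells, each owned by provider 1 or 2. A cell $c$ has two output *literals*, $c^+$ and $c^-$. It reads a set $I_c$ of one or two literals belonging to the other provider. Each literal is read by at most two cells.

Given real values $\xi_\ell$ for the literals, put $\sigma_c=[\sum_{\ell\in I_c}\xi_\ell]_0^1$. The *error* of $c$ is

$$\max\{|\xi_{c^+}-\sigma_c|,\ |\xi_{c^-}-(1-\sigma_c)|\}.$$

A cell is *violated* if its error exceeds the constant $\kappa$ of the next lemma.

**Lemma 2.** *There is an absolute constant $\kappa\in(0,1/14]$ with the following property. A Pure-Circuit instance can be converted in polynomial time into a cell circuit with $O(1)$ cells per gate. Any rational $\xi$ that violates at most $b$ cells yields, in polynomial time, an assignment that violates at most $b$ gates.*

*Proof.* A one-input cell produces a copy $t$ and a complement $1-t$ of its truncated input. A two-input cell produces a truncated sum. Adding two copies gives $D(t)=[2t]_0^1$, and complementing gives $E(t)=1-D(1-t)=[2t-1]_0^1$. We can therefore form

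$$f_1(t)=E(D(t))=[4t-1]_0^1,\qquad f_2(t)=D(E(t))=[4t-2]_0^1.$$

Represent each node by the positive literal of a cell of provider 1. Decode its value as 0 if it is at most $1/4$, as 1 if it is at least $3/4$, and as $\bot$ otherwise. Each gadget reads each of its input nodes once, through a one-input cell. This truncates the value to $[0,1]$ without changing its decoding.

For NAND, output $f_2([(1-s)+(1-t)]_0^1)$. This is 0 if $s,t\ge3/4$, and is 1 if $s\le1/4$ or $t\le1/4$.

For PURIFY, output $f_1(t)$ and $f_2(t)$. Both are 0 for $t\le1/4$ and both are 1 for $t\ge3/4$. Moreover, $f_2(t)=0$ for $t\le1/2$ and $f_1(t)=1$ for $t\ge1/2$.

Insert copy cells to meet the requirements on ownership and on the number of readers. This gives two fixed acyclic gadgets, of depth at most some constant $J$. If the inputs of an unviolated cell are within $e$ of their ideal values, its outputs are within $2e+\kappa$ of theirs. Take $\kappa=2^{-J-4}$. A gadget without violated cells then has outputs within $1/4$ of the ideal ones, so its gate is satisfied. ∎

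Both market constructions realize the following objective in each cell:

$$F(z_+,z_-;\Sigma)=z_+(1-z_+)+z_-(2-z_-)-\left(z_++z_--\tfrac12\right)^+-2\left(z_-+\Sigma-\tfrac12\right)^+.$$

**Lemma 3.** *For real $\Sigma$, let $z_+^*=[\Sigma]_0^{1/2}$ and $z_-^*=\frac12-z_+^*$. For all real $z_+,z_-$,*

$$F(z_+^*,z_-^*;\Sigma)-F(z_+,z_-;\Sigma)\ge(z_+-z_+^*)^2+(z_--z_-^*)^2.$$

*Proof.* Let $\nu=2z_+^*\in[0,1]$. Then $F$ is bounded above by

$$\tilde F=z_+(1-z_+)+z_-(2-z_-)-(1-\nu)\left(z_++z_--\tfrac12\right)-2\nu\left(z_-+\Sigma-\tfrac12\right).$$

At $z^*$, the argument of the first positive part is zero. The argument of the second is $\Sigma-z_+^*$, which is positive only if $\nu=1$ and negative only if $\nu=0$. Hence $F=\tilde F$ at $z^*$.

The partial derivatives of $\tilde F$ at $z^*$ are $1-\nu-(1-\nu)=0$ and $2-2(1-\nu)-2\nu=0$. Its Hessian is $-2I$, which gives the claim. ∎

We always take $\xi=2z$ and $\Sigma_c=\sum_{\ell\in I_c}z_\ell$. With $\Sigma=\Sigma_c$, the maximizer in Lemma 3 has error zero, and a violated cell falls short of the maximum by at least $\kappa^2/4$. We also set $m_\ell=1$ for positive literals and $m_\ell=2$ for negative ones.

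Finally, if $r_k=a_k/(1-h^*)^2$, direct expansion gives

$$\phi_k(h^*)-\phi_k(h)=\frac{a_k(h-h^*)^2}{(1-h)(1-h^*)^2}.\tag{4}$$

## Appendix B: Proofs of Theorems 2, 3 and 6

In this appendix $\alpha\le\alpha_0$. The constants in $O(\cdot)$ are absolute, and in particular do not depend on the circuit or on $A$.

### B.1 The Market

Given a cell circuit, create 16 users for each cell $c$, all served by the owner of $c$.

- Two *signals* are identified with the literals $c^+$ and $c^-$.
- There are three *hubs*. One is adjacent to $c^+$ and $c^-$. Each of the other two is adjacent to $c^-$ and to the signals in $I_c$.
- Eleven *fillers* form a clique.

So far $c^+$ has degree at most 5, $c^-$ at most 7, and each hub at most 3. Join these five users to fillers of their own cell until

$$\deg c^+=8,\qquad\deg c^-=7,\qquad\deg(\text{hub})=9.$$

Every filler then has degree between 10 and 15, and $m_\ell=9-\deg\ell$ for every signal. Set

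$$p^{\rm u}=1,\qquad h^*=1-9\alpha+\alpha^2/2,\qquad a_k=An,\qquad r_k=a_k/(1-h^*)^2.$$

This market lies in $\mathcal M(\alpha,A)$ and satisfies Assumption 1.

For a signal $\ell\in\mathcal N_k$, define

$$z_\ell=\alpha^{-1}(p_\ell-h_k-\alpha\deg\ell)^+,\qquad\xi_\ell=2z_\ell.\tag{5}$$

This value depends only on provider $k$'s strategy. Call that strategy *calibrated* if $|h_k-h^*|\le C_0\alpha^{5/2}$, where $C_0$ is the absolute constant obtained in part (i) below.

**Lemma 4.** *(i) If $\mathrm{Reg}_k\le\alpha^2n_k$, then provider $k$'s strategy is calibrated.*

*(ii) If both strategies are calibrated and $b$ cells of provider $k$ are violated, then $\mathrm{Reg}_k\ge\kappa^2\alpha^2b/8$.*

*Proof of (i).* Let $e=|h_k-h^*|$. Moving to $h^*$ at unchanged prices loses at most $2n_ke$ in revenue. By (4) and $a_k\ge n_k$,

$$e^2\le(1-h_k)(9\alpha)^2(2e+\alpha^2).$$

Since $1-h_k\le1/2$, this gives $e=O(\alpha^2)$, and hence $1-h_k=O(\alpha)$. Substituting both estimates on the right gives $e^2=O(\alpha^5)$.

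*Proof of (ii).* **Step 1: demands.** The estimates in Steps 1 and 2 hold for all prices, provided both investment ratios are calibrated. For a user $i$ of provider $k'$, put

$$s_i=1-p_i,\qquad y_i=1-x_i,\qquad\bar q_i=1-h_{k'}-\alpha\deg i,\qquad q_i=\bar q_i+\alpha\sum_{j\sim i}y_j.$$

Equation (1) becomes $y_i=(q_i-s_i)^+$, where $s_i\ge0$. Calibration gives

$$\bar q_i=(9-\deg i)\alpha-\alpha^2/2+O(\alpha^{5/2}).$$

Since all $y_j\le1$, we have $y_i\le1-h_{k'}\le9\alpha$. It follows that $q_i=(9-\deg i)\alpha+O(\alpha^2)$. Thus fillers have $y_i=0$ and hubs have $y_i=O(\alpha^2)$.

A signal $\ell$ is adjacent only to hubs and fillers. Since $\alpha z_\ell=(\bar q_\ell-s_\ell)^+$, we get $0\le z_\ell\le2$ and

$$\bar q_\ell\le q_\ell\le\bar q_\ell+O(\alpha^3),\qquad y_\ell=\alpha z_\ell+O(\alpha^3).$$

A hub $u$ is adjacent only to signals and fillers. Summing over its adjacent signals,

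$$q_u=\alpha^2\Big(\sum_{\ell\sim u}z_\ell-\tfrac12\Big)+O(\alpha^{5/2}).$$

**Step 2: revenue of a cell.** For every user, $s_i+y_i=\max\{s_i,q_i\}\ge q_i^+$. Therefore

$$p_ix_i=(1-s_i)(1-y_i)\le1-q_i^++y_i(q_i^+-y_i),$$

with equality if $s_i\le q_i^+$. By Step 1, the right side equals

- $1-\bar q_\ell+\alpha^2z_\ell(m_\ell-z_\ell)+O(\alpha^3)$ for a signal $\ell$;
- $1-\alpha^2(\sum_{\ell\sim u}z_\ell-\frac12)^++O(\alpha^{5/2})$ for a hub $u$.

The two signals and three hubs of $c$ thus pay at most

$$5-\bar q_{c^+}-\bar q_{c^-}+\alpha^2F(z_{c^+},z_{c^-};\Sigma_c)+O(\alpha^{5/2}).\tag{6}$$

They pay this amount, up to the error term, if all five satisfy $s_i\le q_i^+$.

**Step 3: a deviation.** Provider $k$ keeps $h_k$ and reprices only the signals and hubs of its $b$ violated cells. It sets $s_u=0$ for the hubs. For the signals it sets $s_\ell=\bar q_\ell-\alpha z_\ell^*$, where $z^*$ is the maximizer of Lemma 3 for $\Sigma_c$.

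Since $0\le z_\ell^*\le1/2$, we have $0\le s_\ell\le\bar q_\ell$. The new prices are therefore feasible and meet the equality condition of Step 2, and the new value of $z_\ell$ is $z_\ell^*$. The sums $\Sigma_c$ do not change, because they depend only on the rival's strategy. By (6) and Lemma 3, the revenue from the repriced users rises by at least

$$b\left(\kappa^2\alpha^2/4-O(\alpha^{5/2})\right).$$

**Step 4: the other users.** Let $U$ be the set of repriced users, and let $Z\subset U$ consist of the repriced signals. Let $\Delta_i$ be the absolute change in $y_i$. Step 1 gives

$$\sum_{i\in Z}\Delta_i=O(\alpha b),\qquad\sum_{i\in U\setminus Z}\Delta_i=O(\alpha^2b).$$

For $i\notin U$ we have $\Delta_i\le(W\Delta)_i$. The column sums of $W$ are at most $15\alpha$, so

$$\sum_{i\notin U}\Delta_i\le\frac{15\alpha}{1-15\alpha}\sum_{i\in U}\Delta_i=O(\alpha^2b).$$

Every neighbor of a signal in $Z$ is a filler, a hub in $U$, or a hub of the rival. A user in $\mathcal N_k\setminus U$ is therefore either a filler, with $\Delta_i=0$, or has no neighbor in $Z$. Consequently,

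$$\sum_{i\in\mathcal N_k\setminus U}\Delta_i\le15\alpha\sum_{j\notin Z}\Delta_j=O(\alpha^3b).$$

Prices are at most 1, so the provider loses $O(\alpha^3b)$ on these users. Its net gain is at least $\kappa^2\alpha^2b/8$ when $\alpha_0$ is small enough. ∎

### B.2 Proof of Theorem 3

Apply the construction to the cell circuit of Lemma 2. Then $n$ is at most a constant times the number of gates. By Lemma 4, an $\epsilon$-SE with $\epsilon\le\alpha^2$ violates at most $8\epsilon n/(\kappa^2\alpha^2)$ cells.

Take $\epsilon_0$ small enough. For $\epsilon=\epsilon_0\alpha^2/n$, this bound is less than one. For $\epsilon=\epsilon_0\alpha^2$, it is at most $\delta$ times the number of gates. The values (5) are computable in polynomial time, so Lemma 2 and Facts 1 and 2 give (a) and (b). ∎

### B.3 Proof of Theorem 2

By Lemma 4, every best response to a calibrated strategy is calibrated and leaves none of the responder's cells violated.

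Form a block with cells $c_1,c_2$ of provider 1 and $d_1,d_2$ of provider 2. Let $I_{c_j}=\{d_1^-,d_2^-\}$ and $I_{d_j}=\{c_1^-,c_2^-\}$. The block has 64 users.

Call a strategy *low* on the block if both of the provider's negative literals have $\xi\le\kappa$. Call it *high* if both have $\xi\ge1/2$. A best response to a calibrated low strategy has negative literals at least $1-3\kappa$, so it is high. A best response to a calibrated high strategy has $\sigma=1$ in both cells, so it is low.

Take $n/64$ disjoint blocks. In each, choose which provider is high, and require the other to be low. By (5), the calibrated profiles that follow these choices form a product of two nonempty polytopes. The best-response correspondence maps this product into itself. It has a closed graph and, by Theorem 1, nonempty convex values. Kakutani's theorem gives an SE in each of these $2^{n/64}$ disjoint sets. ∎

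### B.4 Proof of Theorem 6

Use one block as above, but let $I_{d_j}=\{c_1^+,c_2^+\}$. Suppose that provider 2 is calibrated in round $t$. Then provider 1 is calibrated in round $t+1$, and provider 2 in round $t+2$.

If provider 2 is low in round $t$, then $\xi_{c_j^+}\le3\kappa$ in round $t+1$. Hence $\xi_{d_j^-}\ge1-7\kappa\ge1/2$ in round $t+2$.

If provider 2 is high in round $t$, then $\xi_{c_j^+}\ge1-\kappa$ in round $t+1$. Hence $\xi_{d_j^-}\le\kappa$ in round $t+2$.

Start from any profile in which provider 2 is calibrated and low. Such profiles form a set with nonempty interior. In the even rounds, provider 2 alternates between two disjoint compact sets, so the iterates do not converge. ∎

## Appendix C: Proof of Theorem 4

Write $P=p^{\rm u}$. Theorem 3 covers $P=1$, so assume $P\ne1$. Constants may now depend on $P$ and $\lambda$.

**Parameters.** Let $\mu=\min\{1,P\}$.

- If $P>1$, set $h^*=3/4$, $\theta=0$ and $\bar x=7/8$.
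- If $P<1$, choose a rational $h^*$ with $\max\{1/2,2P-1\}<h^*<P$. Set $\theta=(1-P)/P$ and $\bar x=1+h^*-P$.

In both cases $h^*<P$, and $\hat x=(1+h^*+P\theta)/2$ satisfies $1+h^*-P<\hat x<1$.

We first study the *frozen game*, in which $h_1=h_2=h^*$ and only prices are chosen. In this game, the revenue from a user who receives no influence has a unique maximizing price, and the resulting demand is $\bar x$.

For a user with $h^*+(Wx)_i=P-q$ and $q\le|1-P|$, the largest revenue is

$$\max_{0\le p\le P}p\min\{1,1+P-q-p\}=P-\mu q^+.\tag{7}$$

This is clear for $q\le0$. For $q>0$, the objective equals $p$ up to $P-q$ and is then a concave quadratic with vertex $(1+P-q)/2$. If $P>1$, the vertex is at most $P-q$, so the maximum is at $P-q$. If $P<1$, the vertex is at least $P$, so the maximum is at $P$.

**The market.** Choose a small rational $\tau>0$ and then a large integer $L$. Put

$$\omega=\tau/\mu,\qquad x_\ell^0=\hat x+\tau m_\ell/2,\qquad z_\ell=(x_\ell^0-x_\ell)/\tau,\qquad\xi_\ell=2z_\ell,$$

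where $x_\ell$ is the demand in the frozen game.

Use the signals and hubs of Appendix B, without fillers. Each signal–hub edge now carries influence only from the signal to the hub, with weight $\omega$. Add the following users.

- Each signal influences $L$ private *listeners*, each with weight $\theta/L$. They are served by the signal's provider.
- Each hub $u$ is influenced by $L$ private *anchors*, served by the other provider. Each anchor has weight $t_u/(L\bar x)$, where
$$t_u=P-h^*+\omega\tau/2-\omega\sum_{\ell\to u}x_\ell^0.$$

For small $\tau$ we have $t_u>0$, $\hat x+\tau<1$ and $4\omega\le|1-P|$.

The signal–hub part of $W$ has norm at most $7\omega$. The listener part and the anchor part are each a union of disjoint stars and have norm $O(L^{-1/2})$. We can therefore ensure $\|W\|_2\le\lambda$ with a constant number of users per cell.

**Revenue of a cell.** Suppose that the anchors of the hubs of $c$ are priced optimally, so that their demands equal $\bar x$. For a hub $u$ of $c$, the parameter in (7) is

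$$q_u=\omega\tau\Big(\sum_{\ell\to u}z_\ell-\tfrac12\Big),\qquad|q_u|\le4\omega.$$

Its optimal revenue is thus $P-\tau^2(\sum_{\ell\to u}z_\ell-\frac12)^+$.

At optimal prices, the listeners of a signal $\ell$ together pay a constant plus $P\theta x_\ell$. For $P>1$ this is trivial. For $P<1$ it follows from (7), because their parameter $P-h^*-\theta x_\ell/L$ lies in $(0,1-P)$ for large $L$.

The signal itself pays at most $x_\ell(1+h^*-x_\ell)$. Equality is attainable for every $x_\ell\in[1+h^*-P,1]$. Together with its listeners, it therefore contributes at best

$$\text{const}-(x_\ell-\hat x)^2=\text{const}+\tau^2z_\ell(m_\ell-z_\ell).$$

For given signal demands, the best revenue from the signals, hubs and listeners of $c$ is thus a constant plus $\tau^2F(z_{c^+},z_{c^-};\Sigma_c)$. The maximizer of Lemma 3 is feasible, since it has $x_\ell\in[\hat x,\hat x+\tau]$. Hence an optimally priced cell with optimally priced anchors has error zero.

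**Regret in the frozen game.** Hubs and listeners influence nobody, while signals and anchors receive no influence. With the rival's prices fixed, a provider's revenue is therefore a sum of terms in disjoint sets of its own prices. There is one term for each of its cells and one for each of its anchors.

The two regrets thus sum to $\sum_c\rho_c$, where $\rho_c$ is the owner's regret on cell $c$ plus the rival's regret on the anchors of $c$. Each $\rho_c$ is one of finitely many continuous functions of a bounded number of prices in $[0,P]$. The error of $c$ is continuous in the same prices, and it vanishes whenever $\rho_c=0$. By compactness, there is a constant $\rho_0>0$ such that every violated cell has $\rho_c\ge\rho_0$.

**Restoring the investment decision.** Given the target accuracy $\epsilon\le1$, set

$$a_k=\max\{An,\,2n/\epsilon^2\},\qquad r_k=a_k/(1-h^*)^2.$$

At an $\epsilon$-SE, the deviation to $h^*$ and (4) give

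$$a_k(h_k-h^*)^2\le2n_k|h_k-h^*|+n_k\le2n.$$

Hence $|h_k-h^*|\le\epsilon$. By (3), replacing both ratios by $h^*$ changes each provider's revenue by at most $2\epsilon n$, at every price vector.

The prices of the $\epsilon$-SE therefore have total regret at most $9\epsilon n$ in the frozen game. They violate at most $9\epsilon n/\rho_0$ cells. Both claims now follow as in Appendix B.2. ∎

## Appendix D: Proof of Theorem 5

On vectors and on $W$, subscripts $k$ and $\bar k$ denote restriction to $\mathcal N_k$ and to its complement. Define

$$B_k=W_{kk}+W_{k\bar k}(I-W_{\bar k\bar k})^{-1}W_{\bar kk}.$$

Then $0\le B_k\le(M-I)_{kk}$, so the row and column sums of $B_k$ are at most $1/3$. For $x\in[1/2,1]^n$, put

$$H_k(x)=\max\Big\{\tfrac12,\ 1-\sqrt{a_k/(r_k+\mathbf 1^\top x_k)}\Big\},$$

$$T(x)_k=\min\Big\{\mathbf 1,\ \tfrac12\big[(1+H_k(x))\mathbf 1+(Wx)_k+B_k^\top x_k\big]\Big\}.$$

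The number $H_k(x)$ maximizes $h\,\mathbf 1^\top x_k+\phi_k(h)$ over $[1/2,1)$. Since $\phi_k''\le-16n_k$, it is $\frac1{16}$-Lipschitz in the maximum norm. Thus $T$ maps $[1/2,1]^n$ into itself with Lipschitz constant at most $\frac12(\frac1{16}+\frac14+\frac13)<\frac12$.

Let $x$ be the fixed point of $T$, and set

$$h_k=H_k(x),\qquad p_k=(1+h_k)\mathbf 1-x_k+(Wx)_k.$$

All these prices are positive. If $x_i=1$, then $p_i\le1+w\le p^{\rm u}$. Otherwise $p_i=x_i-(B_k^\top x_k)_i\le1$. The profile is therefore feasible, and its demand is $x=v+Wx$.

Suppose that provider $k$ deviates to $(p_k',h')$ and the demand becomes $x+d$. Subtracting $x=v+Wx$ from $x+d\le v'+W(x+d)$ gives, in turn,

$$d_{\bar k}\le(I-W_{\bar k\bar k})^{-1}W_{\bar kk}d_k,\qquad p_k'\le p_k+(h'-h_k)\mathbf 1-(I-B_k)d_k.$$

The new profit is thus at most

$$f(d_k,h')=(x_k+d_k)^\top\big[p_k+(h'-h_k)\mathbf 1-(I-B_k)d_k\big]+\phi_k(h'),$$

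while $f(0,h_k)$ is the current profit. The function $f$ is concave by the estimate in Theorem 1, because $\|B_k\|_2\le1/3$.

At $(0,h_k)$, the gradient of $f$ in $d_k$ is $(1+h_k)\mathbf 1+(Wx)_k+B_k^\top x_k-2x_k$. Since $x=T(x)$, this vector is nonnegative and vanishes wherever $x_i<1$. The first-order condition in $h'$ holds because $h_k=H_k(x)$. Hence $(0,h_k)$ maximizes $f$ subject to $x_k+d_k\le\mathbf 1$ and $h'\in[1/2,1)$. The profile is an SE.

Iterating $T$ with rounding approximates this profile in time polynomial in the input size and the number of required digits. Project the result onto the polytopes in the proof of Theorem 1. There the profits are Lipschitz in the whole profile, with constants of polynomial bit length, so we obtain an $\epsilon$-SE in the stated time. ∎

## Appendix E: Proof of Theorem 7

We first show that all best responses lie in a small region that does not depend on the rivals.

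For $g\in[3/4,1)$, let $\psi(g)=n_kg+\phi_k'(2g-1)$. Then $\psi'\le-31n_k$, and $\psi(g)\to-\infty$ as $g\to1$. Let $g_k^0$ be the zero of $\psi$, or $3/4$ if it has none. Consider a best response of provider $k$ to any rival profile, and put $g=(1+h_k)/2$.

**Prices.** Suppose that $p_i>g+w$. Then $x_i\le2g-p_i+w<g<p_i$. Lowering $p_i$ by a small $t$ raises $x_i$ by at least $t$ and lowers no demand, which is profitable. Hence $p_i\le g+w$ for all $i\in\mathcal N_k$.

Suppose next that $p_i<g-2w$. Then $x_i\ge g$ and $p_i<p^{\rm u}$. By (3), raising $p_i$ increases revenue at a rate of at least

$$x_i-p_i-(1+w)\frac{w}{1-w}\ge g-p_i-\tfrac53w>0.$$

We conclude that $g-2w\le p_i\le g+w$.

**Investment.** Suppose that $g>g_k^0$, so that $h_k$ can be lowered. By (3), doing so loses revenue at a rate of at most $n_k(g+w)/(1-w)\le n_k(g+3w)$. Optimality gives $\psi(g)\ge-3wn_k$. As $\psi(g_k^0)\le0$, we obtain $g\le g_k^0+w$.

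Suppose instead that $g<g_k^0-3w$. Then $\psi(g_k^0)=0$ and $\psi(g)>93wn_k$. Every user of provider $k$ has $x_i\le g+3w<1$. Raising $h_k$ by a small $t$ therefore raises each of these demands by at least $t$. Profit increases at a rate of at least $\psi(g)-2wn_k>0$, a contradiction.

Thus $g_k^0-3w\le g\le g_k^0+w$. Since $v_i=2g-p_i$, every best response satisfies $|v_i-g_k^0|\le4w$ for all $i\in\mathcal N_k$.

**Regret.** By bisection, find a rational $\hat g_k\in[3/4,1)$ within $w$ of $g_k^0$. Let $Q_k$ be the set of strategies with $|v_i-\hat g_k|\le5w$ for all $i\in\mathcal N_k$. It contains all best responses.

Fix any strategy of provider $k$, and let each rival $j$ move within $Q_j$. By (3), each demand in $\mathcal N_k$ changes by at most

$$10w\cdot\frac{w}{1-w}\le\tfrac{40}{3}w^2.$$

Prices are at most $3/2$, so $\Pi_k$ changes by at most $20w^2n_k$. A best response to one such rival profile therefore has regret at most $40w^2n_k$ against any other. From the first round on, all iterates lie in $\prod_kQ_k$, which proves the first claim.

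For the second claim, start from the profile $h_k=2\hat g_k-1$, $p_i=\hat g_k$, which lies in $\prod_kQ_k$. Against this profile, maximize each $\Pi_k$ over $Q_k$ within $w^2n_k$, using the ellipsoid method as in Theorem 1. The resulting profile is a $41w^2$-SE. ∎
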